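# Quickest Change Detection with Unknown Confusing Changes: A Dimension-Free Formula for the Optimal Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector must react to a *bad change* in a stream of independent observations and stay silent through *confusing changes*. We determine the minimax delay to first order when the pre-change, confusing and bad distributions are all unknown, and range over classes that may grow with the false alarm level $\gamma$. We require the probability of a false alarm by time $t$ to be at most $t/\gamma$. We assume that the classes of distribution sequences are closed under deleting terms, and that a one-observation regularity condition holds. Bounded likelihood ratios satisfy this condition, as do bounded Gaussian mean shifts in any dimension.

Whenever the optimal delay is $o(\gamma)$, it is asymptotic to the first $n$ at which the convex hulls of the bad and benign laws of $n$ observations are $\log(\gamma/n)$ apart in Kullback–Leibler divergence. The relative error is controlled by the regularity constant and $\gamma/n$ alone. For a known bad distribution, $o(\log\gamma)$ confusing changes and delays of size $\gamma^{o(1)}$, the formula becomes a composition law, which lies between the maximum and the sum of the separate delays. With one confusing change, every ratio in $[1,2)$ to the maximum occurs. The proofs rest on an inequality for least favorable mixtures that trades Rényi order for randomly erased observations.

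## I. Introduction

Quickest change detection (QCD) asks how soon a change in a data stream can be announced when false alarms must be rare. For a change from $f_0$ to $f_B$, a mean time $\gamma$ to false alarm costs a delay of $(\log\gamma)/D(f_B\|f_0)$ to first order [1]–[3]. Here $D$ is the Kullback–Leibler (KL) divergence.

Many changes deserve no alarm. Chen, Zuo, Veeravalli and Towsley [4] modeled this by a confusing change to a third known density $f_C$. Their lower bound is the *maximum* of the two delays $(\log\gamma)/D(f_B\|f_0)$ and $(\log\gamma)/D(f_B\|f_C)$. Their upper bound is the *sum*.

With sensor wear or interference, however, the confusing distribution is seldom known, the data have many coordinates, and harmless changes recur. The complexity of what must be ignored is then easily comparable to $\log\gamma$. Asymptotics that fix the model and let $\gamma\to\infty$ miss this complexity, and can underestimate the delay by an arbitrarily large factor.

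This paper finds the first-order delay uniformly over all models that satisfy two assumptions: closure under deletion, and a regularity condition on one observation. False alarms are controlled at every horizon. The dimension, the sizes of the classes and the number of confusing changes are unrestricted. One consequence is that the gap between the maximum and the sum is real once $f_C$ is unknown: every intermediate ratio is the correct answer for some model.

Several extensions of classical QCD are related to ours. Nuisance changes [5] and change diagnosis [6] have been studied for finitely many known distributions. Composite classes are treated in [7]–[9]. The closest result is due to Ramdas [10]. Under the false alarm requirement used here, he identifies the sharp coefficient of $\log\gamma$ for an arbitrary i.i.d. pre-change class. His theorem needs no regularity condition, but it fixes the class and the post-change law, and allows no confusing change. Sharp constants in growing dimension are known for particular models, such as sparse Gaussian streams [11].

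Our main tool belongs to composite hypothesis testing. The Stein lemmas of [12], [13] concern fixed classes as the sample size grows. The finite-sample bounds of [14] reduce the sharp threshold to continuity of the worst-case Rényi divergence at order one. We prove a dimension-free substitute for that continuity. In Gaussian noise, related comparisons appear in [15], which turns weak tests into strong ones, and in [16], which relates optimized affinities to optimized second moments. We differentiate in the order and apply an entropy inequality, following Gross [17]. The erasure form of the conclusion resembles Samorodnitsky's inequality for noisy functions on the cube [18].

Section II formulates the problem. Section III introduces the information quantity that governs the delay, and Section IV describes a sliding-window procedure. Section V gives matching bounds, the composition law and the underlying testing theorems. Section VI works out examples, and Section VII concludes. Proofs are in the appendices.

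## II. Problem Formulation & Preliminary

The observations $X_1,X_2,\dots$ are independent. All densities are strictly positive with respect to one $\sigma$-finite measure. We are given two nonempty classes of infinite sequences of densities: a *benign* class $\mathcal N$ and a *bad* class $\mathcal B$.

For $\mathbf g\in\mathcal N$, let $\mathbb P_{\mathbf g}$ be the law under which $X_t\sim g_t$ for all $t$. For $\mathbf f\in\mathcal B$ and $\nu\ge1$, let $\mathbb P_{\nu,\mathbf g,\mathbf f}$ be the law under which $X_t\sim g_t$ for $t<\nu$ and $X_t\sim f_{t-\nu+1}$ for $t\ge\nu$. Stopping times $T\geq1$ may use independent randomization.

**Assumption 1 (Closure under Deletion).** Deleting any one term from a sequence in $\mathcal N$ leaves a sequence in $\mathcal N$. The same holds for $\mathcal B$.

This assumption restricts what can happen, but not how fast. It holds for:

- constant sequences from any family;
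- the model of [4];
- sequences with at most $q$ changes;
- parameter paths that are monotone, or have total variation at most a given budget;
- sensor arrays in which each sensor changes at most once, at its own time.

Let $\mathsf F$ and $\mathsf G$ be the sets of densities that occur in $\mathcal B$ and $\mathcal N$, respectively. Throughout, convex hulls consist of finite mixtures. For densities $f,g$, put $\delta=\log(f/g)$ and
$$H_\lambda(f,g):=\mathbb E_f\Big[\frac{e^{\lambda\delta}-1}{\lambda}\Big],\qquad H_0(f,g):=D(f\|g).$$

**Assumption 2 (One-Observation Regularity).** There is $V\ge1$ such that all $f\in\operatorname{conv}\mathsf F$ and $g\in\operatorname{conv}\mathsf G$ satisfy $\int f^2/g<\infty$ and
$$\partial_\lambda H_\lambda(f,g)\le V H_\lambda(f,g)\qquad\text{for }|\lambda|\le\tfrac14. \tag{1}$$

At $\lambda=0$, this reads $\frac12\mathbb E_f\delta^2\le V\,\mathbb E_f\delta$. In particular,
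$$D(f\|g)\le 2V. \tag{2}$$

**Lemma 1.** *Assumption 2 holds in each of the following cases.*

*(a) $f\le Lg$ for all $f\in\mathsf F$ and $g\in\mathsf G$. One can take $V=2+\log L$.*

*(b) All densities are Gaussian with identity covariance, and each bad mean is within distance $R$ of each benign mean. One can take $V$ to depend on $R$ only, whatever the dimension.*

The proof is in Appendix A. Both assumptions are in force from now on.

**False Alarm Measure.** We use the class
$$\mathcal C_\gamma:=\big\{T:\ \mathbb E_{\mathbf g}[T]\ge\gamma\ \text{ and }\ \mathbb P_{\mathbf g}[T\le t]\le t/\gamma\ \text{ for all }t\ge1,\ \mathbf g\in\mathcal N\big\}.$$
The first condition is the one in [4]. The second was proposed by Yakir [19] and is used in [10]. Without it, a detector can have bounded delay even when no test separates the bad law from the benign class [20]. Our lower bound uses the second condition, and we make no claim for the first alone.

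**Delay Measure.** Pollak's criterion is
$$\mathrm{WADD}(T):=\sup_{\nu,\mathbf g,\mathbf f}\mathbb E_{\nu,\mathbf g,\mathbf f}[T-\nu+1\mid T\ge\nu].$$
Our lower bounds use only $\nu=1$, and our upper bounds hold conditionally on the entire past. All results therefore hold for Lorden's criterion as well.

**Optimization Problem.** We seek $\mathrm{WADD}^*:=\inf_{T\in\mathcal C_\gamma}\mathrm{WADD}(T)$. In asymptotic statements, the observation space and both classes may vary with $\gamma$.

**Methodology.** We work with the Rényi divergences
$$D_{1+\lambda}(P\|Q):=\frac1\lambda\log\mathbb E_P\big[(P/Q)^\lambda\big],\qquad D_1:=D.$$
For $\lambda>-1$ they are nonnegative, nondecreasing in $\lambda$, and cannot increase under marginalization [21]. A *test* is a measurable function with values in $[0,1]$, read as the probability of raising an alarm.

## III. Characterization of the Hardest Scenario

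Pairwise divergences do not capture the difficulty of the problem, for two reasons. A mixture of many benign laws may resemble a bad law even though none of them does individually. Moreover, a stretch of data may straddle a confusing change, so that its parts call for different tests.

Both effects are captured by convex hulls. Let
$$\mathcal P_n:=\operatorname{conv}\{f_1\otimes\dots\otimes f_n:\mathbf f\in\mathcal B\},\qquad \mathcal Q_n:=\operatorname{conv}\{g_1\otimes\dots\otimes g_n:\mathbf g\in\mathcal N\},$$
$$\mathcal J_\alpha(n):=\inf_{P\in\mathcal P_n,\,Q\in\mathcal Q_n}D_\alpha(P\|Q),\qquad \mathcal J:=\mathcal J_1,\qquad\mathcal J_\alpha(0):=0.$$
Each $\mathcal J_\alpha$ is nondecreasing in $n$. At order one more is true, as shown in Appendix B.

**Lemma 2.** *The ratio $\mathcal J(n)/n$ is nondecreasing and at most $2V$.*

Define
$$n_\gamma:=\min\{n\ge1:\mathcal J(n)\ge\log(\gamma/n)\},\qquad k:=\log(\gamma/n_\gamma), \tag{3}$$
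and, when $k\geq3$,
$$\epsilon:=\sqrt{5V(\log k)/k}. \tag{4}$$

For fixed classes, $\mathcal J(n)/n$ increases to a limit $\Gamma$, and $n_\gamma\sim(\log\gamma)/\Gamma$ if $\Gamma>0$. For growing classes, detection can occur long before $\mathcal J(n)/n$ approaches its limit. The delay then depends on the nonlinear part of $\mathcal J$.

## IV. Least Favorable Window Procedure

The Least Favorable Window (`LFW`) procedure uses a window length and an inspection interval given by
$$m:=\lceil(1+5\epsilon)n_\gamma\rceil,\qquad b:=\lceil\epsilon n_\gamma\rceil.$$
It also uses a test $\varphi$ on $m$ observations such that
$$\sup_{Q\in\mathcal Q_m}\mathbb E_Q\varphi\le e^{-(1+\epsilon)k},\qquad \inf_{P\in\mathcal P_m}\mathbb E_P\varphi\ge1-\frac1k. \tag{5}$$

> **Algorithm 1 (`LFW`).** At each time $t=m,\ m+b,\ m+2b,\dots$, raise an alarm with probability $\varphi(X_{t-m+1},\dots,X_t)$. Output the time $T_{\mathtt{LFW}}$ of the first alarm.

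The substance of the achievability result is that such a test exists. It is explicit when the infimum defining $\mathcal J_{1-\epsilon/(4V)}(m)$ is attained, as happens for finite $\mathsf F$ and $\mathsf G$. If $(P^*,Q^*)$ attains it, one can take
$$\varphi=\mathbf 1\{\log(P^*/Q^*)\ge(1+\epsilon)k\}. \tag{6}$$

## V. Theoretical Guarantees

We begin with a bound for every procedure that meets the false alarm requirement.

**Theorem 1 (Universal Detection Delay Lower Bound).** *Under Assumptions 1 and 2, if $k\ge3$ and $\epsilon\le1/8$, then every $T\in\mathcal C_\gamma$ satisfies*
$$\mathrm{WADD}(T)\ge(1-6\epsilon)\,n_\gamma.$$

**Theorem 2 (`LFW` False Alarm and Detection Delay).** *Under the same conditions, a test satisfying (5) exists, $T_{\mathtt{LFW}}\in\mathcal C_\gamma$, and*
$$\mathrm{WADD}(T_{\mathtt{LFW}})\le(1+8\epsilon)\,n_\gamma.$$

**Corollary 1 (Dimension-Free Optimal Delay).** *Consider any sequence of problems satisfying Assumptions 1 and 2 with bounded $V$. Then $\mathrm{WADD}^*=o(\gamma)$ if and only if $n_\gamma=o(\gamma)$, and in that case*
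$$\mathrm{WADD}^*\sim n_\gamma .$$

The proofs are in Appendix E. Under our assumptions, the corollary covers every regime in which the delay can be made negligible compared with $\gamma$.

We next specialize to successive confusing changes. Let the bad sequence be constant, equal to a known $f_B$. Let a benign sequence hold an unknown value from a family $\mathsf G_0$, then one from $\mathsf G_1$, and so on up to $\mathsf G_q$. A stage may be empty or last forever. For each family, define
$$\mathcal I_i(n):=\inf\big\{D(f_B^{\otimes n}\|Q):Q\in\operatorname{conv}\{g^{\otimes n}:g\in\mathsf G_i\}\big\},\qquad \mathcal I_i(0):=0,$$
$$N_i(h):=\sup\{n\ge0:\mathcal I_i(n)\le h\}.$$

**Theorem 3 (Composition Law).** *In this model, let*
$$M_\gamma:=\sup\Big\{\sum_{i=0}^qN_i(h_i):\ h_i\ge0,\ \sum_{i=0}^qh_i=\log\gamma\Big\}. \tag{7}$$
*If $\gamma\to\infty$ with $V$ bounded, $q=o(\log\gamma)$ and $\log M_\gamma=o(\log\gamma)$, then $\mathrm{WADD}^*\sim M_\gamma$.*

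The proof is in Appendix F. Formula (7) describes an adversary who divides an information budget $\log\gamma$ among the stages, so as to imitate $f_B$ for as long as possible. The case $q=0$ shows that $N_i(\log\gamma)$ is the delay when only $\mathsf G_i$ must be ignored. Clearly
$$\max_iN_i(\log\gamma)\le M_\gamma\le\sum_iN_i(\log\gamma),$$
and these two extremes correspond to the two bounds of [4].

All three theorems rest on the following inequality, which does not need Assumption 1. Write $[m]=\{1,\dots,m\}$, and let $P_S$ be the marginal of $P$ on the coordinates in $S$.

**Theorem 4 (Order–Erasure Inequality).** *Suppose Assumption 2 holds. Let $\mathcal P$ and $\mathcal Q$ be the convex hulls of any two nonempty sets of product densities on $m$ coordinates, with factors in $\mathsf F$ and $\mathsf G$ respectively. Put*
$$u_S(\lambda):=\inf_{P\in\mathcal P,\,Q\in\mathcal Q}D_{1+\lambda}(P_S\|Q_S),\qquad u_\emptyset:=0.$$
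*If $-\frac1{4V}\le\lambda_0\le\lambda_1\le\frac1{4V}$, then*
$$u_{[m]}(\lambda_0)\ge\mathbb E\big[u_S(\lambda_1)\big],$$
*where $S$ retains each coordinate independently with probability $e^{-2V(\lambda_1-\lambda_0)}$.*

The proof is in Appendix C. The obstacle is that a log-likelihood ratio need not concentrate under a mixture, since different components may give it very different values. At a least favorable pair, all active components give the same exponential moment. The entropy between components therefore vanishes, and the entropy within each component tensorizes.

**Theorem 5 (Dimension-Free Stein Lemma).** *Suppose Assumptions 1 and 2 hold. Let $h>0$, $0<\eta\le1/8$ and $\eta^2n\ge8$, and put $r:=e^{-\eta^2h/(5V)}$.*

*(a) If $\mathcal J(n)\ge h$ and $m\ge(1+5\eta)n$, then some test on $m$ observations satisfies*
$$\sup_{Q\in\mathcal Q_m}\mathbb E_Q\varphi\le e^{-(1+\eta)h},\qquad\inf_{P\in\mathcal P_m}\mathbb E_P\varphi\ge1-r.$$

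*(b) If $\mathcal J(n)\le h$ and $1\le m\le(1-4\eta)n$, then every test with $\sup_{Q\in\mathcal Q_m}\mathbb E_Q\varphi\le e^{-h}$ has $\mathbb E_P\varphi\le r$ for some $P=f_1\otimes\dots\otimes f_m$ with $\mathbf f\in\mathcal B$.*

The proof is in Appendix D. At level $e^{-h}$, the best worst-case power thus rises from near zero to near one within a relative change of order $\sqrt{V/h}$ in the sample size.

## VI. Examples

**Known distributions.** Take $\mathsf G_0=\{f_0\}$ and $\mathsf G_1=\{f_C\}$, and put $I_0=D(f_B\|f_0)>0$ and $I_C=D(f_B\|f_C)>0$. Under Assumption 2, Theorem 3 gives
$$\mathrm{WADD}^*\sim\frac{\log\gamma}{\min\{I_0,I_C\}}.$$
This is the lower-bound expression of [4].

**One unknown confusing change.** Fix $I_0,I_C>0$. Consider Gaussians with identity covariance in $\mathbb R^{K+1}$, with orthonormal basis $e_0,\dots,e_K$. The bad mean is $0$ and the pre-change mean is $\sqrt{2I_0}\,e_0$. The confusing mean is $\sqrt{2I_C}\,e_j$ for an unknown $j\in[K]$. Suppose $(\log K)/\log\gamma\to\kappa\in(0,\infty)$.

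By symmetry and convexity, the uniform mixture attains $\mathcal I_1(n)$. With $x=nI_C$ and independent standard normal $Z_j$,
$$\mathcal I_1(n)=x+\log K-\mathbb E\log\sum_{j=1}^Ke^{\sqrt{2x}\,Z_j}.$$
The last expectation is the free energy of the random energy model [22]. It is at least
$$\sqrt{2x}\,\mathbb E\max_jZ_j=(2-o(1))\sqrt{x\log K}.$$
For $x\ge\log K$, it is at most $2\sqrt{x\log K}$. To see this, note that $\beta^{-1}\log\sum_je^{\beta Z_j}$ decreases in $\beta$, and apply Jensen's inequality at $\beta=\sqrt{2\log K}$.

Since $\mathcal I_1$ is monotone, it follows that for every $u>0$,
$$\frac{N_1(u\log\gamma)}{\log\gamma}\to\frac{(\sqrt u+\sqrt\kappa)^2}{I_C}.$$
The fixed-class formula $(\log\gamma)/I_C$ for this family is thus too small by the factor $(1+\sqrt\kappa)^2$. Monotonicity in $u$ lets us pass to the limit in (7). Lemma 1(b) and Theorem 3 then give
$$\frac{\mathrm{WADD}^*}{\log\gamma}\to\max_{0\le u\le1}\Big\{\frac{1-u}{I_0}+\frac{(\sqrt u+\sqrt\kappa)^2}{I_C}\Big\}.$$

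Now choose $I_0=I_C/(1+\sqrt\kappa)^2$, so that the two separate delays agree to first order. The maximum is attained at $\sqrt u=1/(2+\sqrt\kappa)$, and
$$\frac{\mathrm{WADD}^*}{\max\{N_0(\log\gamma),N_1(\log\gamma)\}}\to1+\frac{\sqrt\kappa}{2+\sqrt\kappa}.$$
This ratio takes every value in $(1,2)$. As $\kappa$ grows, the optimal delay approaches the sum of the separate delays.

**Many confusing changes.** The condition $q=o(\log\gamma)$ in Theorem 3 cannot be relaxed to $q=O(\log\gamma)$. Let $f_B=\mathrm{Ber}(1/2)$, let the stages alternate between $\mathrm{Ber}(1/4)$ and $\mathrm{Ber}(3/4)$, and let $q=\lceil c\log\gamma\rceil$ for any $c>0$. Then $M_\gamma=\lfloor(\log\gamma)/I\rfloor$ with $I=\frac12\log\frac43$.

The first $q-1$ benign densities can be chosen freely from the two, and their uniform mixture is $f_B^{\otimes(q-1)}$. Hence $\mathcal J(n)\le(n-q+1)^+I$. If $\mathrm{WADD}^*\sim M_\gamma$, Corollary 1 would give $n_\gamma\sim M_\gamma$ and $k\sim\log\gamma$. But $k\le\mathcal J(n_\gamma)$ forces $n_\gamma\ge k/I+q-1$, a contradiction.

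**Unbounded $V$.** Corollary 1 needs some regularity. Take the constant bad sequence $\mathrm{Ber}(1/2)$ and the constant benign sequence $\mathrm{Ber}(\gamma^{-3})$. Then $n_\gamma=1$ for $\gamma\ge4$. Yet a rule in $\mathcal C_\gamma$ stops on $X_1=0$ with probability $O(1/\gamma)$, so its delay is at least $3/2-o(1)$.

## VII. Conclusion and Discussion

Under closure under deletion, one-observation regularity and false alarm control at every horizon, the first-order minimax delay is determined by the KL distance between two convex hulls. The formula holds uniformly in the complexity of the model. For a known bad distribution, it shows how the costs of successive confusing changes combine.

Three questions remain open. First, `LFW` is not recursive, and finding its test may be expensive for large classes. Second, Assumption 1 excludes prescribed periods and minimum dwell times. Third, we do not know the best order of the relative error in Theorems 1 and 2.

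## Appendix A: Proof of Lemma 1

Fix $f\in\operatorname{conv}\mathsf F$, $g\in\operatorname{conv}\mathsf G$ and $|\lambda|\le1/4$. Define
$$w_\lambda(z):=\int_0^z(e^{\lambda x}-e^{-x})\,dx,\qquad\text{so that}\qquad\partial_\lambda w_\lambda(z)=\int_0^zxe^{\lambda x}\,dx.$$
Since $\mathbb E_fe^{-\delta}=1$, we have $H_\lambda(f,g)=\mathbb E_fw_\lambda(\delta)$. Both integrands have the sign of $x$, and their ratio is
$$\frac{x}{1-e^{-(1+\lambda)x}}\le\frac1{1+\lambda}+x^+\le2+x^+.$$
Therefore
$$0\le\partial_\lambda w_\lambda(z)\le(2+z^+)\,w_\lambda(z). \tag{8}$$

**(a)** The bound $f\le Lg$ passes to mixtures. Thus $\int f^2/g\le L$ and $\delta\le\log L$, and (8) gives (1).

**(b)** Related comparisons of divergences between Gaussian mixtures appear in [24]. We give a direct argument.

Joint convexity gives $\int f^2/g\le e^{R^2}$. The gradient of $\delta$ is a convex combination of differences between a bad and a benign mean, so $\delta$ is $R$-Lipschitz.

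Let $\phi$ be a Gaussian component of $f$. Then $\mathbb E_\phi[f/\phi]=1$, and $\mathbb E_\phi[\phi/g]\le e^{R^2}$ by convexity. Two applications of Markov's inequality give $\mathbb P_\phi[\delta>c]\le1/2$ for $c:=R^2+3$. Write this probability as $\bar\Phi(z)$, where $\bar\Phi$ is the standard normal tail and $z\in[0,\infty]$.

The Gaussian isoperimetric inequality [23, Ch. 10] says that if a set has measure $1-\bar\Phi(z)$, then its $v$-neighborhood has measure at least $1-\bar\Phi(z+v)$. Hence, for $u\ge0$,
$$\mathbb P_\phi[\delta>c+u]\le\bar\Phi(z+u/R)\le e^{-u^2/(2R^2)}\,\mathbb P_\phi[\delta>c].$$
Averaging over components and integrating in $u$,
$$\mathbb E_f[e^\delta;\delta>c]\le C_R\,\mathbb P_f[\delta>c],\qquad C_R:=e^c\Big(1+\int_0^\infty e^{u-u^2/(2R^2)}du\Big).$$
On $\{\delta>c\}$ we have $\partial_\lambda w_\lambda(\delta)\le e^\delta$ and $w_\lambda(\delta)\ge\int_0^3(e^{-x/4}-e^{-x})\,dx\ge1$. Using (8) on the complement, we obtain (1) with $V=\max\{2+c,C_R\}$. ∎

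## Appendix B: Proof of Lemma 2

We use the variational bound
$$\mathbb E_Qe^\psi\le1\quad\Longrightarrow\quad D(P\|Q)\ge\mathbb E_P\psi, \tag{9}$$
together with the following standard duality (see [25]).

**Lemma 3.** *Let $\mathcal P$ and $\mathcal Q$ be convex hulls of finitely many positive densities, with $D(P\|Q)<\infty$ for all pairs. Let $d$ be the minimum of this divergence. Then some $\psi$ satisfies $\mathbb E_Qe^\psi\le1$ for all $Q\in\mathcal Q$ and $\mathbb E_P\psi\ge d$ for all $P\in\mathcal P$.*

*Proof.* A minimizing pair $(P^*,Q^*)$ exists by lower semicontinuity. Put $\psi=\log(P^*/Q^*)$. For $Q\in\mathcal Q$ and $0<t\le1/2$, optimality gives
$$\mathbb E_{P^*}\big[t^{-1}\log\big(1+t(Q/Q^*-1)\big)\big]\le0.$$
The integrand is at least $-2$. Fatou's lemma as $t\to0$ yields $\mathbb E_Qe^\psi=\mathbb E_{P^*}[Q/Q^*]\le1$.

Since $P^*$ minimizes $D(\cdot\|Q^*)$ over a convex set, Csiszár's inequality [26] gives $D(P\|Q^*)\ge D(P\|P^*)+d$ for all $P\in\mathcal P$. This says that $\mathbb E_P\psi\ge d$. ∎

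Now let $n\ge2$, $P\in\mathcal P_n$ and $Q\in\mathcal Q_n$. For each $i\in[n]$, delete coordinate $i$ from the finitely many product components of $P$ and of $Q$. Apply Lemma 3 to the two resulting convex hulls.

We obtain a function $\psi_i$ that does not depend on $x_i$ and satisfies $\mathbb E_Ge^{\psi_i}\le1$ for each component $G$ of $Q$. By Assumption 1, it also satisfies $\mathbb E_P\psi_i\ge\mathcal J(n-1)$.

Put $\psi=\frac1{n-1}\sum_i\psi_i$. Each coordinate enters at most $n-1$ of the $\psi_i$, and $G$ is a product measure. The generalized Hölder inequality [27] therefore gives
$$\mathbb E_Ge^\psi\le\prod_{i=1}^n\big(\mathbb E_Ge^{\psi_i}\big)^{1/(n-1)}\le1.$$
By (9), $D(P\|Q)\ge\frac n{n-1}\mathcal J(n-1)$, which proves monotonicity. The bound $\mathcal J(n)\le2Vn$ follows from (2). ∎

## Appendix C: Proof of Theorem 4

**Step 1: Reduction to finitely many components.** Given $P\in\mathcal P$ and $Q\in\mathcal Q$, replace the two classes by the convex hulls of the components of $P$ and $Q$. Every $u_S$ can only increase, while the new $u_{[m]}(\lambda_0)$ is at most $D_{1+\lambda_0}(P\|Q)$. It therefore suffices to treat classes generated by finitely many products.

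Fix a nonempty $S$. In Steps 1–4, all densities are marginals on $S$. Write
$$P=\sum_j\rho_jF_j,\qquad Q=\sum_l\pi_lG_l,\qquad\ell=\log(P/Q),$$
where the $F_j$ and $G_l$ are the generating products. For $|\lambda|\le1/4$ and an absolute constant $C$,
$$Pe^{\lambda\ell}(1+\ell^2)\le C\big(Q+P^2/Q\big)\le C\sum_{j,l}\big(G_l+F_j^2/G_l\big).$$
The right side is integrable by Assumption 2. Hence $\Lambda(\lambda):=\log\mathbb E_Pe^{\lambda\ell}$ and its first two derivatives in $\lambda$ are jointly continuous in $(\lambda,\rho,\pi)$, which ranges over a compact set.

Since $D_{1+\lambda}(P\|Q)=\int_0^1\Lambda'(t\lambda)\,dt$, the infimum $u_S(\lambda)$ is attained and is Lipschitz in $\lambda$.

**Step 2: The derivative is an entropy.** Let $0<|\lambda|<1/(4V)$ be a point where $u_S$ is differentiable, and let $(P,Q)$ be a minimizing pair there. Put
$$Y=e^{\lambda\ell},\qquad Z=\mathbb E_PY,\qquad\operatorname{Ent}_F(Y)=\mathbb E_F[Y\log Y]-\mathbb E_FY\log\mathbb E_FY.$$
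The Rényi divergence of this fixed pair lies above $u_S$ and touches it at $\lambda$. Their derivatives therefore agree:
$$u_S'(\lambda)=\frac{d}{d\lambda}\frac{\Lambda(\lambda)}\lambda=\frac{\operatorname{Ent}_P(Y)}{\lambda^2Z}. \tag{10}$$

**Step 3: There is no entropy between components.** Suppose $\rho_j>0$. Then $P_t=P+t(F_j-P)$ is an admissible mixture for all small $t$ of either sign. By optimality, $t\mapsto\int P_t^{1+\lambda}Q^{-\lambda}$ is stationary at $0$.

Since $F_j\le P/\rho_j$, we may differentiate under the integral. This gives $(1+\lambda)\int(F_j-P)Y=0$. Thus $\mathbb E_{F_j}Y=Z$ for every active component, and so
$$\operatorname{Ent}_P(Y)=\sum_{j:\rho_j>0}\rho_j\operatorname{Ent}_{F_j}(Y). \tag{11}$$

**Step 4: Tensorization within components.** We use the modified logarithmic Sobolev inequality [23, Thm. 6.6]. If $F$ is a product measure and each $Y_i>0$ does not depend on $x_i$, then
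$$\operatorname{Ent}_F(Y)\le\sum_i\mathbb E_F\big[Y\log(Y/Y_i)-Y+Y_i\big].$$
Choose $Y_i=(P_{S\setminus i}/Q_{S\setminus i})^\lambda$, and put $Z_i=\mathbb E_PY_i$.

Let $f$ and $g$ be the conditional densities of $x_i$ given the other coordinates, under $P$ and $Q$ respectively. Because $P$ and $Q$ are mixtures of products, $f\in\operatorname{conv}\mathsf F$ and $g\in\operatorname{conv}\mathsf G$. With $\delta=\log(f/g)(x_i)$, we have $Y=Y_ie^{\lambda\delta}$ and
$$Y\log(Y/Y_i)-Y+Y_i=\lambda^2Y_i\,\partial_\lambda\frac{e^{\lambda\delta}-1}\lambda.$$
Apply the inequality to each $F_j$ in (11), average over $j$, and condition on the coordinates other than $i$. By (1),
$$\operatorname{Ent}_P(Y)\le\lambda^2V\sum_{i\in S}\mathbb E_P\big[Y_iH_\lambda(f,g)\big]=\lambda V\sum_{i\in S}(Z-Z_i). \tag{12}$$

Let $\Delta_i=D_{1+\lambda}(P\|Q)-D_{1+\lambda}(P_{S\setminus i}\|Q_{S\setminus i})$. Then $Z_i/Z=e^{-\lambda\Delta_i}$, and
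$$0\le\Delta_i\le u_S(\lambda)-u_{S\setminus i}(\lambda).$$
If $\lambda>0$, then $(1-e^{-\lambda\Delta_i})/\lambda\le\Delta_i$. If $\lambda<0$, Jensen's inequality and (2) give $\mathbb E_fe^{\lambda\delta}\ge e^{2V\lambda}\ge e^{-1/2}$, so $Z_i/Z\le e^{1/2}$. In that case
$$\frac{1-e^{-\lambda\Delta_i}}{\lambda}\le\Delta_ie^{-\lambda\Delta_i}\le2\Delta_i.$$
Combining these bounds with (10) and (12), we obtain for almost every $\lambda$ in the stated range
$$u_S'(\lambda)\le2V\sum_{i\in S}\big(u_S(\lambda)-u_{S\setminus i}(\lambda)\big). \tag{13}$$

**Step 5: Integration.** Let $S$ retain each coordinate with probability $p(\lambda)=e^{-2V(\lambda-\lambda_0)}$, and put $U(\lambda)=\mathbb E[u_S(\lambda)]$. For any fixed set function $v$,
$$p\,\frac d{dp}\mathbb E[v_S]=\mathbb E\sum_{i\in S}(v_S-v_{S\setminus i}).$$
Since $p'=-2Vp$, inequality (13) gives $U'\le0$ almost everywhere. As $U$ is Lipschitz, $U(\lambda_1)\le U(\lambda_0)=u_{[m]}(\lambda_0)$. ∎

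## Appendix D: Proof of Theorem 5

Put $s=\eta/(4V)$, and apply Theorem 4 with $\lambda_1-\lambda_0=s$. The number of erased coordinates has mean and variance at most $\eta m/2$. By Chebyshev's inequality,
$$\mathbb P\big[m-|S|>\eta m\big]\le\frac2{\eta m}. \tag{14}$$
For the classes $\mathcal P_m$ and $\mathcal Q_m$, Assumption 1 gives $u_S(\lambda)\ge\mathcal J_{1+\lambda}(|S|)$. Hence, for $\alpha\in\{1-s,1\}$, any $m\geq1$ and any integer $0\le m'\le(1-\eta)m$,
$$\mathcal J_\alpha(m)\ge\Big(1-\frac2{\eta m}\Big)\mathcal J_{\alpha+s}(m'). \tag{15}$$

**(a)** Take $m'=\lfloor(1-\eta)m\rfloor$. Then $m'\ge(1+3\eta)n-1\ge n$. By (15) and Lemma 2,
$$\mathcal J_{1-s}(m)\ge\frac hn\Big(m'-\frac2\eta\Big)\ge\frac hn\Big((1+3\eta)n-\frac3\eta\Big)\ge(1+2\eta)h.$$
Let $\tau=(1+\eta)h$. For any pair $(P,Q)\in\mathcal P_m\times\mathcal Q_m$ and $\ell=\log(P/Q)$, Markov's inequality gives
$$Q[\ell\ge\tau]\le e^{-\tau},\qquad P[\ell<\tau]\le e^{s\tau-sD_{1-s}(P\|Q)}\le e^{-s\eta h}\le r.$$

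It remains to find one test for all pairs. Consider the functionals
$$\varphi\mapsto\omega e^\tau\,\mathbb E_Q\varphi+(1-\omega)r^{-1}\,\mathbb E_P[1-\varphi],\qquad\omega\in[0,1],\ P\in\mathcal P_m,\ Q\in\mathcal Q_m.$$
They form a convex set of affine, weak-\* continuous functionals. The tests form a convex, weak-\* compact subset of $L^\infty$. The minimum over tests and the supremum over functionals can therefore be interchanged [28].

We have just shown that each functional has minimum at most $1$. Hence one test makes all of them at most $1$. Taking $\omega=1$ and $\omega=0$ proves (a).

To justify (6), we use the classical closest-pair argument [29]. Suppose $(P^*,Q^*)$ attains $\mathcal J_{1-s}(m)$, and let $\ell=\log(P^*/Q^*)$. This pair maximizes the concave functional $\int P^{1-s}Q^s$, with value $Z\le e^{-s(1+2\eta)h}$. One-sided directional derivatives, computed by monotone convergence, give
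$$\mathbb E_Pe^{-s\ell}\le Z,\qquad\mathbb E_Qe^{(1-s)\ell}\le Z$$
for all $P$ and $Q$. Markov's inequality gives both error bounds for $\mathbf 1\{\ell\ge\tau\}$.

**(b)** Let $n'=\lfloor(1-2\eta)n\rfloor$. Since $\eta^2n\ge8$, we have $n'\ge n/2$, $2/(\eta n')\le\eta$ and $m\le(1-\eta)n'$. By (15) and Lemma 2,
$$\mathcal J_{1+s}(m)\le\frac{\mathcal J(n')}{1-\eta}\le\frac{1-2\eta}{1-\eta}\,h<(1-\eta)h.$$
Choose a pair with $D_{1+s}(P\|Q)\le(1-\eta)h$. Hölder's inequality gives
$$\mathbb E_P\varphi\le\big(e^{D_{1+s}(P\|Q)}\,\mathbb E_Q\varphi\big)^{s/(1+s)}\le e^{-\eta hs/(1+s)}\le r,$$
because $s/(1+s)\ge\eta/(5V)$. Some product component of $P$ satisfies the same bound. ∎

## Appendix E: Proofs of Theorems 1 and 2 and Corollary 1

The conditions $k\ge3$ and $\epsilon\le1/8$ force $k\ge320$, so $\log k\ge5$. Also $k\le\mathcal J(n_\gamma)\le2Vn_\gamma$. Therefore $\epsilon^2k\ge25$ and $\epsilon^2n_\gamma\ge12$. It follows that
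$$\epsilon^2(n_\gamma-1)\ge8,\qquad\frac1{n_\gamma}\le\epsilon,\qquad\frac2k\le\epsilon,\qquad e^{-\epsilon k}\le\frac1{\epsilon k}\le\frac\epsilon2. \tag{16}$$

**Proof of Theorem 1.** Let $n=n_\gamma-1$ and $h=\log(\gamma/n)\ge k$. By (3), $\mathcal J(n)<h$.

Put $m=\lfloor(1-4\epsilon)n\rfloor$. For $T\in\mathcal C_\gamma$, the event $\{T\le m\}$ defines a test whose benign alarm probability is at most $m/\gamma\le e^{-h}$. Theorem 5(b) with $\eta=\epsilon$ gives a bad sequence for which, when $\nu=1$,
$$\mathbb P[T\le m]\le e^{-\epsilon^2k/(5V)}=1/k.$$
Using (16),
$$\mathrm{WADD}(T)\ge(1-\epsilon)(m+1)\ge(1-\epsilon)(1-4\epsilon)(n_\gamma-1)\ge(1-6\epsilon)n_\gamma.\qquad∎$$

**Proof of Theorem 2.** Let $m$ and $b$ be as in Section IV. Theorem 5(a) with $(n,h,\eta)=(n_\gamma,k,\epsilon)$ gives a test satisfying (5).

Under a benign sequence, every window has its law in $\mathcal Q_m$, by Assumption 1. At most $t/b$ windows are inspected by time $t$, since $m\geq b$. By (16),
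$$\mathbb P_{\mathbf g}[T_{\mathtt{LFW}}\le t]\le\frac tb\cdot\frac{n_\gamma}\gamma\,e^{-\epsilon k}\le\frac t{2\gamma}.$$
Consequently $\mathbb E_{\mathbf g}[T_{\mathtt{LFW}}]\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$, and $T_{\mathtt{LFW}}\in\mathcal C_\gamma$.

Now divide the times from $\nu$ onward into consecutive stretches of length $m+b-1$. Each stretch contains a complete inspected window, whose law is in $\mathcal P_m$ by Assumption 1. Choose one such window in each stretch. Their tests are independent of one another and of the past, and each fires with probability at least $1-1/k$. The conditional expected delay is therefore at most
$$\frac{m+b-1}{1-1/k}\le\frac{(1+7\epsilon)n_\gamma}{1-1/k}\le(1+8\epsilon)n_\gamma.\qquad∎$$

**Proof of Corollary 1.** If $n_\gamma=o(\gamma)$, then $k\to\infty$ and $\epsilon\to0$, so Theorems 1 and 2 give $\mathrm{WADD}^*\sim n_\gamma$. For the converse, it suffices to show that $n_\gamma\le12\,\mathrm{WADD}^*$.

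Let $T\in\mathcal C_\gamma$ have finite delay $d\ge1$, and put $m=\lceil2d\rceil\le3d$. If $m\ge\gamma$, then $n_\gamma\le m$. Otherwise, the event $\{T\le m\}$ has probability at least $1/2$ under every $P\in\mathcal P_m$, and at most $m/\gamma$ under every $Q\in\mathcal Q_m$. Data processing gives
$$\mathcal J(m)\ge\tfrac12\log(\gamma/m)-\log2.$$
By Lemma 2, $\mathcal J(4m)\ge2\mathcal J(m)\ge\log(\gamma/(4m))$. Hence $n_\gamma\le4m\le12d$. ∎

## Appendix F: Proof of Theorem 3

Write $h=\log\gamma$ and $M=M_\gamma$. By (2), $M\ge\lfloor h/(2V)\rfloor\to\infty$. By (7), $M$ is the largest value of $\sum_in_i$ over nonnegative integers with $\sum_i\mathcal I_i(n_i)\le h$. In view of Corollary 1, it suffices to prove $n_\gamma\sim M$. Fix $\eta\in(0,1/8]$.

**Lower bound on $n_\gamma$.** Choose $(n_i)$ attaining $M$. A product of mixtures, one for each stage, belongs to $\mathcal Q_M$. Additivity of $D$ gives $\mathcal J(M)\le h$. For large $\gamma$ and every $n\le(1-\eta)M$, Lemma 2 then gives
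$$\mathcal J(n)\le(1-\eta)h<\log(\gamma/M)\le\log(\gamma/n).$$
Hence $n_\gamma>(1-\eta)M$.

**Upper bound on $n_\gamma$.** Let $m=\lceil(M+1)/(1-2\eta)\rceil$. We claim that
$$\mathcal J(m)\ge(1-o(1))h. \tag{17}$$
For $q=0$ this is immediate, so assume $q\ge1$.

A benign sequence of length $m$ has stage boundaries $0\le c_1\le\dots\le c_q\le m$. Put $a=\lceil\eta m/q\rceil$, and call $(\lfloor c_i/a\rfloor)_{i=1}^q$ its *pattern*. The number $A$ of patterns satisfies
$$A\le\binom{\lfloor q/\eta\rfloor+q}{q}\le\big(e(1+1/\eta)\big)^q.$$
A pattern determines the stage of all but at most $q(a-1)\le\eta m$ coordinates.

Fix a pattern. Apply Theorem 4 to the single density $P=f_B^{\otimes m}$ and the convex hull of the benign products with this pattern. Take $\lambda_0=-s$ and $\lambda_1=0$, where $s=\eta/(4V)$.

For a set $S$, let $n_i$ count the coordinates of $S$ whose stage is determined to be $i$. We have
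$$u_S(0)\ge\sum_i\mathcal I_i(n_i). \tag{18}$$
Indeed, take any finite mixture with this pattern. For each $i$, apply Lemma 3 to $f_B^{\otimes n_i}$ and the finitely many $g^{\otimes n_i}$ that occur in stage $i$. The resulting functions $\psi_i$ use disjoint coordinates. Thus $e^{\sum_i\psi_i}$ has mean at most $1$ under each product component, and (9) gives (18).

If at most $\eta m$ coordinates are erased, then $\sum_in_i\ge(1-2\eta)m>M$, so the right side of (18) exceeds $h$. By Theorem 4 and (14), every mixture $Q'$ with a single pattern satisfies
$$D_{1-s}(P\|Q')\ge\Big(1-\frac2{\eta m}\Big)h.$$

Any $Q\in\mathcal Q_m$ is a convex combination of at most $A$ such mixtures $Q'$. Since $0<s<1$, we have $Q^s\le\sum(Q')^s$ pointwise. Integrating against $P^{1-s}$ gives
$$D(P\|Q)\ge D_{1-s}(P\|Q)\ge\Big(1-\frac2{\eta m}\Big)h-\frac{\log A}s.$$
Here $m\to\infty$ and $(\log A)/s=O(q)=o(h)$, which proves (17).

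By (17) and Lemma 2, $\mathcal J(\lceil(1+\eta)m\rceil)\ge h$ for large $\gamma$. Hence $n_\gamma\le\lceil(1+\eta)m\rceil$. Letting $\gamma\to\infty$ and then $\eta\to0$ gives $n_\gamma\sim M$. ∎
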